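\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[height=9.5in,width=7in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cory}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}
\newenvironment{pf}{\noindent{\bf Proof:}}{\nopagebreak\hfill\rule{6pt}{6pt}\bigskip}

\begin{document}

\title{Spectra of Tridiagonal Matrices: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Veerman, Hammond, and Baldivieso described the spectrum of a large tridiagonal
matrix with interior rows $(1,0,1)$ and fixed complex boundary rows, assuming
that an auxiliary rational function has no zeros or poles on the unit circle.
Under the same assumption we give a short proof of their theorem, with the same
errors: $O(n^{-2})$ for the \emph{regular} eigenvalues and exponentially small
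for the \emph{special} ones. Both estimates come from one consequence of
Rouch\'e's theorem, and no fixed point argument is needed. The original count of
eigenvalues needs a correction when the auxiliary polynomial has a reciprocal
pair of roots on the unit circle. Our proof covers that case and supplies the
correction.
\end{abstract}

\section{Introduction}

Fix complex numbers $b_0,b_1,c_0,c_{-1}$, and for $n\geq 2$ let $A$ be the
matrix of order $n+1$
\begin{equation}
A=\begin{pmatrix}
-b_0 & 1-b_1 & & & \\
1 & 0 & 1 & & \\
 & \ddots & \ddots & \ddots & \\
 & & 1 & 0 & 1\\
 & & & 1-c_{-1} & -c_0
\end{pmatrix}.
\end{equation}
It models a chain with nearest neighbor coupling, and the four parameters record
what happens at the two ends. The main result of Veerman, Hammond, and Baldivieso
\cite[Corollary 5.1]{VHB} locates all its eigenvalues for large $n$, provided a
rational function $g$ built from the parameters has no zeros or poles on the unit
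circle. The regular eigenvalues approach $[-2,2]$ and are found up to
$O(n^{-2})$. At most four special eigenvalues converge exponentially fast to
points off that segment. The purpose of this note is to prove that result more
simply.

In \cite{VHB}, the eigenvalue problem is reduced to $z^{2n}=g(z)$ by a transfer
matrix, with separate arguments for $b_1=1$, $c_{-1}=1$, and the eigenvalues
$\pm2$. The regular roots are then obtained from Brouwer's theorem and a
contraction estimate. This requires inverse branches of $z^{2n}$, invariant
discs, and control of a branch cut. We replace the reduction by one determinant
identity, which has no exceptional cases and keeps track of multiplicities. We
replace the fixed point construction by one substitution, which turns
$z^{2n}=g(z)$ near every approximate root into the same equation
\[
e^w-1=O(n^{-1}).
\]
The regular roots are now perturbations of a zero of a fixed function, just as the
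special roots are, and one lemma gives both.

Several ingredients come from earlier work. The associated polynomial, the
approximate roots, the winding number count, and the use of Rouch\'e's theorem
for the special roots are from \cite{VHB}, which extends the study of real
matrices in \cite{VH}. The recurrence for tridiagonal minors is classical; see
\cite{BV,BGMS} for its use on similar matrices. Davies and Hager
\cite[Theorem 13]{DH} had already located roots of $z^n=f(z)$ near the circle,
with error $O(n^{-\alpha})$ for $\alpha<2$. Comparison with a model function at
the scale $1/n$ is a familiar device for zeros of orthogonal polynomials, and
Simon \cite{Simon} combines it with Rouch\'e's theorem. Recent work on perturbed
Toeplitz matrices continues to use fixed point equations \cite{GMS,BGMS}. In
particular, \cite{BGMS} reaches the finer error $O(n^{-3})$ for a family
equivalent to $b_1=c_0=c_{-1}=0$, $0<|b_0|<1$. We use none of these results.
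The only theorems of analysis we quote, beyond calculus, are the argument
principle and Rouch\'e's theorem \cite{Ahlfors}.

Section \ref{sec:H} contains the determinant identity. Sections \ref{sec:reg} and
\ref{sec:spec} produce the regular and the special roots. In Section
\ref{sec:main} we deduce the main theorem, explain the one case in which the
statement in \cite{VHB} must be corrected, and treat eigenvectors and real
matrices. Roots and eigenvalues are always counted with algebraic multiplicity.
The constants in $O(\cdot)$, and the meaning of ``large $n$'', depend only on the
four parameters.

\section{The Associated Polynomial}\label{sec:H}

\begin{defn}
Put $b(z)=1+b_0z+b_1z^2$ and $c(z)=1+c_0z+c_{-1}z^2$, and define
\[
p(z)=b(z)c(z),\qquad \tilde p(z)=z^4p(z^{-1}),\qquad
g(z)=\frac{p(z)}{\tilde p(z)},\qquad H(z)=z^{2n}\tilde p(z)-p(z).
\]
Common factors in $g$ are cancelled. The roots of $p$ inside the unit circle are
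denoted by $y_1,\dots,y_Q$.
\end{defn}

Since $p(0)=1$, no $y_j$ is zero, and $\tilde p$ and $H$ are monic of degrees $4$
and $2n+4$. Note also that $g(z^{-1})=1/g(z)$.

\begin{prop}\label{prop:det}
If $\lambda_0,\dots,\lambda_n$ are the eigenvalues of $A$, then
\begin{equation}\label{eq:factor}
H(z)=(z^2-1)\prod_{j=0}^n\,(z^2-\lambda_jz+1).
\end{equation}
\end{prop}

\begin{pf}
Let $\lambda=z+z^{-1}$. For $k\geq1$ let $d_k$ be the leading $k$ by $k$ minor of
$\lambda I-A$, and set $d_0=1-b_1$. Then $d_1=\lambda+b_0$, and expansion along
the last row gives
\begin{equation}\label{eq:rec}
d_{k+1}=\lambda d_k-d_{k-1}\quad(1\leq k<n),\qquad
d_{n+1}=(\lambda+c_0)d_n-(1-c_{-1})d_{n-1}.
\end{equation}
It follows that
\begin{equation}\label{eq:dk}
(z-z^{-1})\,d_k=z^{k+1}b(z^{-1})-z^{-k-1}b(z)\qquad(0\leq k\leq n),
\end{equation}
because the two sides agree for $k=0,1$ and obey the same recurrence. Insert this
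in the formula for $d_{n+1}$. Using
$(\lambda+c_0)z^{n+1}-(1-c_{-1})z^n=z^{n+2}c(z^{-1})$, and the same identity with
$z$ inverted, we get
\[
(z-z^{-1})\det(\lambda I-A)=z^{n+2}p(z^{-1})-z^{-n-2}p(z).
\]
Multiplication by $z^{n+2}$ gives \eqref{eq:factor}.
\end{pf}

\noindent{\bf Assumption:} From now on, $g$ has no zeros or poles on the unit
circle.

\bigskip
\noindent{\bf Remark:} This still allows $p$ to have roots on the circle, if they
cancel in $g$. Cancellation means that each such root $\zeta$ has the same
multiplicity as $\zeta^{-1}$. So the roots of $p$ on the circle, which are also
those of $\tilde p$, can be listed as
\begin{equation}\label{eq:unimod}
\zeta_1,\zeta_1^{-1},\ \dots,\ \zeta_P,\zeta_P^{-1},\quad
\text{and the points of } E,
\end{equation}
where $E\subseteq\{1,-1\}$ consists of those of $\pm1$ that are roots of odd
multiplicity. Since $(z\mp1)/(z^{-1}\mp1)\to-1$ as $z\to\pm1$, we have $g=-1$ on
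$E$ and $g=1$ on $\{1,-1\}\setminus E$. For generic parameters the list is empty,
and the reader may take $P=0$ and $E=\emptyset$ on a first reading.

\section{Regular Roots}\label{sec:reg}

\begin{defn}
Write $g(e^{it})=|g(e^{it})|\,e^{i\Psi(t)}$ with $\Psi:\mathbb R\to\mathbb R$
smooth. A \underline{phase root} is a real $t$ at which $h(t)=2nt-\Psi(t)$ is a
multiple of $2\pi$.
\end{defn}

\begin{prop}\label{prop:phase}
For large $n$ there are exactly $N=n+1-Q-P$ phase roots $t_1<\dots<t_N$ in
$(0,\pi)$. Their distances from each other and from $0$ and $\pi$ exceed $1/n$.
\end{prop}

\begin{pf}
The function $\Psi'$ is periodic, so $0<h'<3n$ for large $n$. At $0$, at $\pi$,
and at every phase root, $h$ is a multiple of $\pi$. These points are therefore at
least $\pi/(3n)>1/n$ apart.

Inside the circle, $p$ has $Q$ roots and $\tilde p$ has $4-Q-2P-|E|$. By the
argument principle, $\Psi(2\pi)-\Psi(0)$ is $2\pi$ times the first number minus
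the second. As $h$ is increasing, $[0,2\pi)$ contains exactly $2n+4-2Q-2P-|E|$
phase roots. Of these, $2-|E|$ lie in $\{0,\pi\}$. The other $2N$ are paired by
$t\mapsto2\pi-t$, because $g(z^{-1})=1/g(z)$.
\end{pf}

The next lemma is the source of both error terms in the main theorem.

\begin{lem}\label{lem:rouche}
Let $f$ be holomorphic on an open set $U$, with a zero of order $m$ at $a\in U$.
There are $K,\epsilon_0>0$ with the following property. If
$0<\epsilon<\epsilon_0$, and $F$ is holomorphic with $|F-f|\leq\epsilon$ on $U$,
then $F$ has exactly $m$ zeros in the disc $|z-a|<K\epsilon^{1/m}$.
\end{lem}

\begin{pf}
Choose $K$ so that $|f(z)|\geq2|z-a|^m/K^m$ near $a$. For small $\epsilon$, we
then have $|f|\geq2\epsilon>|F-f|$ on the boundary of the disc. By Rouch\'e's
theorem, this inequality forces $F$ and $f$ to have equally many zeros inside.
\end{pf}

\begin{theo}\label{thm:reg}
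Let $z_k^*=|g(e^{it_k})|^{1/2n}e^{it_k}$. For large $n$, the function
$z^{2n}-g(z)$ has $N$ distinct zeros $z_k=z_k^*+O(n^{-2})$ in the open upper half
plane.
\end{theo}

\begin{pf}
Since $t_k$ is a phase root, $(z_k^*)^{2n}=g(e^{it_k})$. Substitute
$z=z_k^*\,e^{w/2n}$ with $|w|<1$. Then $z=e^{it_k}+O(n^{-1})$. Near the unit
circle $g$ is holomorphic, with $g'$ and $1/g$ bounded. Hence, uniformly in $k$
and $w$,
\begin{equation}\label{eq:key}
\frac{z^{2n}-g(z)}{g(e^{it_k})}=e^w-\frac{g(z)}{g(e^{it_k})}=e^w-1+O(n^{-1}).
\end{equation}
By Lemma \ref{lem:rouche} with $f(w)=e^w-1$ and $a=0$, this function of $w$ has a
zero $w_k=O(n^{-1})$. Set $z_k=z_k^*\,e^{w_k/2n}=z_k^*+O(n^{-2})$. Its argument is
$t_k+O(n^{-2})$, so by Proposition \ref{prop:phase} the $z_k$ are distinct and lie
in the open upper half plane.
\end{pf}

\section{Special Roots}\label{sec:spec}

\begin{theo}\label{thm:spec}
There is a $\kappa>1$ such that, for large $n$, the polynomial $H$ has $Q$ roots
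$\eta_j=y_j+O(\kappa^{-2n})$, $1\leq j\leq Q$.
\end{theo}

\begin{pf}
Take $\rho\in(0,1)$ larger than every $|y_j|$. On $|z|<\rho$ we have
$H=-p+O(\rho^{2n})$. Apply Lemma \ref{lem:rouche} with $f=-p$ at each of its roots
in this disc. A root of multiplicity $m\leq4$ has $m$ roots of $H$ within
$O(\rho^{2n/m})$ of it, so $\kappa=\rho^{-1/4}$ works.
\end{pf}

\section{Eigenvalues and Eigenvectors}\label{sec:main}

It remains to check that every root of $H$ has been found.

\begin{theo}\label{thm:main}
Suppose $g$ has no zeros or poles on the unit circle. There is a $\kappa>1$ such
that, for large $n$, the spectrum of $A$ consists of the \underline{regular} and
\underline{special} eigenvalues
\begin{align*}
r_k&=|g(e^{it_k})|^{1/2n}e^{it_k}+|g(e^{it_k})|^{-1/2n}e^{-it_k}+O(n^{-2}),
 &&1\leq k\leq n+1-Q-P,\\
s_j&=y_j+y_j^{-1}+O(\kappa^{-2n}), &&1\leq j\leq Q,
\end{align*}
together with the $P$ exact eigenvalues $\zeta_j+\zeta_j^{-1}$ coming from the
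pairs in \eqref{eq:unimod}, if there are any. Here the $t_k$ are all the phase
roots in $(0,\pi)$, and the $y_j$ are the roots of $p$ inside the unit circle.
\end{theo}

\begin{pf}
Near the unit circle, $H$ is the product of the holomorphic functions
$\tilde p(z)$ and $z^{2n}-g(z)$. The first vanishes at the points
\eqref{eq:unimod}. The second vanishes at the distinct points $z_k^{\pm1}$ and on
$\{1,-1\}\setminus E$. Away from the circle, $H$ has the roots $\eta_j$, and by
\eqref{eq:factor} also their inverses. Thus
\[
1,\quad -1,\quad z_k^{\pm1},\quad \eta_j^{\pm1},\quad \zeta_j^{\pm1}
\]
are roots of $H$, with multiplicity. There are $2+2(N+Q+P)=2n+4$ of them, so the
list is complete. By \eqref{eq:factor}, the eigenvalues are the numbers
$x+x^{-1}$, where $x$ runs through the $z_k$, $\eta_j$, and $\zeta_j$. The map
$x\mapsto x+x^{-1}$ has bounded derivative away from $0$, so Theorems
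\ref{thm:reg} and \ref{thm:spec} give the stated errors.
\end{pf}

\noindent{\bf Remark:} For $P=0$ this is exactly \cite[Corollary 5.1]{VHB}. That
case includes every $p$ without roots on the unit circle, and it also allows simple
roots at $\pm1$. For $P>0$ the statement in \cite{VHB} cannot hold as written: it
asserts $n+1-Q$ phase roots in $(0,\pi)$, which contradicts Proposition
\ref{prop:phase}. For example, let $b_0=c_0=-1$ and $b_1=c_{-1}=0$. Then
$p=(1-z)^2$, $g=z^{-2}$, $Q=0$, and $P=1$. The only phase roots in $(0,\pi)$ are
the $n$ numbers $k\pi/(n+1)$. The remaining eigenvalue is $2$, with a constant
eigenvector.

\bigskip
The minors used in Section \ref{sec:H} also give eigenvectors. If
$\lambda=z+z^{-1}$ is an eigenvalue, then $d_{n+1}=0$. Together with
$(1-b_1)d_1=(\lambda+b_0)d_0$, equation \eqref{eq:rec} now says that
$(d_0,\dots,d_n)^T$ lies in the kernel of $\lambda I-A$. This vector is nonzero
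unless $b_1=1$ and $\lambda=-b_0$. Outside that case, and for $z\neq\pm1$,
equation \eqref{eq:dk} gives the eigenvector
\[
v_j=(z^2-1)d_j=(b_1+b_0z+z^2)\,z^j-(b_1z^2+b_0z+1)\,z^{-j},\qquad 0\leq j\leq n.
\]
For a regular root $z=z_k$, replacing $z_k$ by $z_k^*$ changes each $v_j$ by
$O(n^{-1})$. Indeed, $(z_k^*)^{\pm j}=O(1)$ and
$(z_k/z_k^*)^{\pm j}=e^{\pm jw_k/2n}=1+O(n^{-1})$.

For real matrices the assumption on $g$ is automatic, and the regular eigenvalues
carry no error term. This is \cite[Corollary 5.2]{VHB}, with the same correction
when $P>0$.

\begin{cory}
If $A$ is real, then $g$ has no zeros or poles on the unit circle, and Theorem
\ref{thm:main} holds with $r_k=2\cos t_k$.
\end{cory}

\begin{pf}
Since $p$ has real coefficients, $|p(e^{it})|=|p(e^{-it})|$. So the rational
function $g$ has modulus $1$ at all but finitely many points of the circle, and
hence at all of them. Therefore $z_k^*=e^{it_k}$, and \eqref{eq:key} vanishes at
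$w=0$. The zero given by Lemma \ref{lem:rouche} is unique, so $w_k=0$ and
$z_k=e^{it_k}$.
\end{pf}

\end{document}
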